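# Memorization-Invariant Surrogates for Deep Classifiers with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what fairness surrogates do to the test predictions of deep networks that can memorize their training data. Inputs combine a bounded signal of arbitrary distribution with high-dimensional nuisance features. Models are ReLU networks of any depth $L\ge2$, trained to global optimality on $N$ examples. We prove that memorization replaces each convex per-example loss by its Moreau envelope, and that at interpolation an exponentially decaying loss acts only through its decay rate. As a result, log-sigmoid surrogates are Bayes-optimal when weight decay vanishes more slowly than $N^{-1/L}$, and collapse when it vanishes faster: one has no effect, and another can classify by group membership alone. We then give a smooth convex surrogate that converges to the Bayes-optimal fairness-accuracy frontier under every vanishing weight decay, even at zero training error, and we prove that its scaling is forced. As a special case, deep ReLU networks overfit benignly in this model for every signal distribution.

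## 1 Introduction

Automated decisions about people are often required to satisfy *demographic parity* (equal acceptance rates across groups) or *equality of opportunity* (here, equal false positive rates). Neither constraint is differentiable. The usual remedy is to add a smooth surrogate penalty to the training loss and tune its multiplier $\lambda$.

Bendekgey & Sudderth [1] asked which surrogates remain effective for flexible classifiers. They showed that some earlier penalties let a network drive the objective to $-\infty$, and proposed three more stable ones. Their guarantees concern the training set. A network that memorizes, however, can set each training output separately, so these guarantees leave its treatment of new individuals undetermined. Fairness penalties have indeed been observed to lose their effect in overparameterized models [2].

We characterize this test behavior in the signal-plus-nuisance model commonly used to study memorization. We make no assumption about how the label and the sensitive attribute depend on the signal, and all layers of the network are trained. Theorems 1 and 2 identify the limiting classifier under partial and complete memorization. Theorem 3 and its corollary show that additive penalties with exponential tails, including all three proposals of [1], lose their continuous trade-off at interpolation.

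We then repair the problem. Let $c$ be the Lagrangian gain from accepting a training example, and let $r$ be the network's output. We train with the loss
$$c^2\log(1+e^{-r/c}).$$
Theorem 4 shows that the trained network approaches the optimal frontier however much it memorizes. Theorem 5 shows that any smooth, convex, Lipschitz surrogate that enforces the same trade-off at every level of memorization must scale with $c$ in this way. To our knowledge, Theorem 4 is the first Bayes-optimality guarantee for fair classification by interpolating deep networks.

## 2 Background: Fair Classification

An example has features $x$, a group $s\in\{a,b\}$ and a label $y\in\{0,1\}$. We call $z=(s,y)$ its *cell*. Classifiers see only $x$, and a score $f$ accepts when $f(x)>0$. We treat the population proportions $p_{sy}>0$ and $p_{s\cdot}$ as known.

A classifier with acceptance probability $h(x)$ has disparity $\Delta(h)=\mathbb E[d_Zh(X)]$. For demographic parity (DP), $d_{ay}=1/p_{a\cdot}$ and $d_{by}=-1/p_{b\cdot}$. For equality of opportunity (EO), $d_{a0}=1/p_{a0}$, $d_{b0}=-1/p_{b0}$ and $d_{s1}=0$. For $\lambda\ge0$, the Lagrangian of the classification error is
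$$\mathrm{err}(h)+\lambda\Delta(h)=P(Y=1)-\mathbb E[c_Zh(X)],\qquad c_z=2y-1-\lambda d_z. \tag{1}$$

For any vector $t=(t_z)$, let $\bar t(x)=\mathbb E[t_Z\mid X=x]$, and define
$$\mathrm{Reg}_t(f)=\mathbb E\Big[\,|\bar t(X)|\cdot\big|1_{\{f(X)>0\}}-1_{\{\bar t(X)>0\}}\big|\,\Big]. \tag{2}$$
We say that $t$ has *no ties* if $\bar t(X)\ne0$ almost surely. In that case $\mathrm{Reg}_t\to0$ forces the decisions to converge in probability to the rule $\bar t>0$.

The rule $\bar c>0$ minimizes (1), and $\mathrm{Reg}_c$ is the excess over that minimum [3]. Thus if $\mathrm{Reg}_c(f)\le\delta$, no classifier with the same or smaller $\Delta$ improves on the error of $f$ by more than $\delta$.

Conversely, fix a tolerance $\epsilon>0$. Constant classifiers are strictly feasible, so Lagrange duality supplies a $\lambda$ (after possibly swapping groups) for which the most accurate classifiers with $|\Delta|\le\epsilon$ minimize (1). Absent ties, $\mathrm{Reg}_c\to0$ then means convergence to the optimal fair classifier. More groups or constraints, such as equalized odds, only change the cells and the vector $c$. Our theorems hold for any finite set of cells.

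### 2.1 Surrogates as Per-Example Losses

A penalized training objective has the form
$$\mathcal L_N(\theta)=\frac1N\sum_{i=1}^N\ell_{z_i}(f_\theta(x_i)). \tag{3}$$
Let $\sigma(r)=1/(1+e^{-r})$ and $\varphi(r)=-\log\sigma(r)$. Call a cell *opposed* if the penalty pushes against its label. The opposed cells are $(a,1)$ and $(b,0)$ for DP, and $(b,0)$ for EO. With $m=(2y-1)r$ and $w=\lambda|d_z|$, the surrogates of [1] give the following losses $\ell_z(r)$, up to additive constants.

| Surrogate | Opposed cells | Other cells |
|---|---|---|
| Log-sigmoid difference | $(1-w)\varphi(m)$ | $(1+w)\varphi(m)$ |
| Log-sigmoid sum | $\varphi(m)+w\varphi(-m)$ | $(1+w)\varphi(m)$ |
| Sigmoid | $\varphi(m)+w\sigma(m)$ | $\varphi(m)+w\sigma(-m)$ |

The linear relaxation has losses that are unbounded below, as does the log-sigmoid difference when $w>1$ in an opposed cell. We exclude those cases. Throughout, each $\ell_z$ is continuous and shifted to have infimum $0$. We call it *regular* if it is convex and Lipschitz with a Lipschitz derivative.

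### 2.2 Other Related Work

**Consistency of Fairness Surrogates.** Kim et al. [4] prove consistency for a tight surrogate over networks of controlled complexity. Yao et al. [5] bound the gap between surrogate and true disparity. Song et al. [6] study Fisher consistency and calibration of fairness-aware losses. Our results show that a loss with the correct population minimizer can still produce the wrong classifier once the model memorizes.

**Re-weighting and Interpolation.** Example weights are known to lose their influence at interpolation [7, 8, 9]. For homogeneous networks with vanishing regularization, the solution maximizes the margin whatever the weights are [10, 11]. We identify the test behavior of that solution and treat penalties that are not re-weightings.

**Malign Overfitting.** Wald et al. [12] construct Gaussian problems in which interpolation precludes invariance for linear classifiers. Their problem parameters are chosen as a function of the sample size. Our signal distribution is fixed, and we find that interpolation and optimal fairness are then compatible.

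## 3 An Envelope Framework for Memorization

### 3.1 Deep Networks with Nuisance Features

**Data.** Examples are i.i.d., and $x=(u,\xi)$. The signal $u$ lies in a compact subset of $\mathbb R^k$ and has first coordinate $1$. The law of $(U,Z)$ is fixed but arbitrary. The nuisance $\xi\in\mathbb R^{D_N}$ is independent of $(U,Z)$. For some constant $\nu>0$, we assume
$$N\big\|\mathbb E\,\xi\xi^T\big\|_{\rm op}\to0,\qquad \big\|(\xi_i^T\xi_j)_{i,j\le N}-\nu^2I\big\|_{\rm op}\to0\ \text{ in probability}. \tag{4}$$
For example, $\xi\sim\mathcal N(0,\nu^2I/D_N)$ satisfies (4) when $D_N/N\to\infty$. The constant $\nu$ may be arbitrarily small. The learner is not told which coordinates carry the signal.

**Networks.** Fix a depth $L\ge2$ and let
$$f_\theta(x)=W_L\,\mathrm{ReLU}(W_{L-1}\cdots\mathrm{ReLU}(W_1x)),\qquad\|\theta\|^2=\sum_l\|W_l\|_F^2.$$
All hidden widths tend to infinity with $N$, at any rate.

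**Training.** A measurable sequence $\theta_N$ is *trained* if it globally minimizes either

- $\mathcal L_N(\theta)+\alpha_N\|\theta\|^2$, where $0<\alpha_N\to0$; or
- $\mathcal L_N(\theta)$ subject to $\|\theta\|\le R_N$, where $R_N\to\infty$.

In the first case put $R_N=\|\theta_N\|$. Write $f_N=f_{\theta_N}$, and define the *memorization budget*
$$\rho_N=\frac{\nu}{\sqrt N}\Big(\frac{R_N^2}{L}\Big)^{L/2}. \tag{5}$$
We show that the network acts like a function $g(u)$ of the signal plus a separate correction on each training example. The corrections can have root mean square up to $\rho_N$, and they disappear on test data. This leads to the population problem
$$V(v)=\inf\Big\{\mathbb E\,\ell_Z\big(g(U)+e(U,Z)\big):\ g,e\text{ continuous},\ \mathbb E\,e(U,Z)^2\le v\Big\}. \tag{6}$$
Its Lagrangian involves the *Moreau envelope*
$$\ell_z^\gamma(r)=\min_e\Big\{\ell_z(r+e)+\frac{e^2}{2\gamma}\Big\},\qquad \ell_z^0=\ell_z. \tag{7}$$
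Limits of random quantities below are in probability. All proofs appear in the supplement.

**Theorem 1** (Partial memorization). *Let the losses be regular, and let $\theta_N$ be trained with $\rho_N\to\rho<\infty$. Let $\gamma>0$ be such that $v=\rho^2$ minimizes $V(v)+v/(2\gamma)$ over $v\ge0$. If $\rho=0$, we also allow $\gamma=0$. Then*
$$\mathrm{Reg}_{t(\gamma)}(f_N)\to0,\qquad\text{where } t_z(\gamma)=-(\ell_z^\gamma)'(0).$$
*Such a $\gamma$ exists whenever $V(\rho^2)>0$, and every $\gamma>0$ arises from some $\rho$.*

Classical calibration theory examines only $t(0)$. A memorizing network follows $t(\gamma)$, which can point in a different direction.

### 3.2 Collapse of Fairness Relaxations

We now let the training loss vanish, and no longer require convexity. A loss $\ell$ has **target** $t\ne0$ if
$$\ell(tr)=e^{-r+o(r)}\ \text{ as }r\to\infty,\qquad \inf_{r\le M}\ell(tr)>0\ \text{ for every }M.$$
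It has target $0$ if it is identically zero or *pinned*. Pinned means that $\ell$ attains the value zero and $\liminf_{|r|\to\infty}\ell(r)>0$. Cross-entropy has target $2y-1$. Multiplying a loss by a positive weight, or shifting its argument, leaves its target unchanged.

**Theorem 2** (Complete memorization). *Suppose each $\ell_z$ has a target $t_z$. If $\theta_N$ is trained and $\mathcal L_N(\theta_N)\to0$, then $\mathrm{Reg}_t(f_N)\to0$. The training loss does tend to zero if $\rho_N\to\infty$ or if $\alpha_NN^{1/L}\to0$.*

To move along the frontier, the targets should vary continuously with $\lambda$. Adding a penalty cannot make them do so.

**Theorem 3** (Collapse of additive penalties). *Fix continuous functions $\ell$ and $Q$. As $\lambda$ ranges over the values for which $\ell+\lambda Q$, shifted to have infimum zero, has a target, that target takes at most seven values.*

Hence, wherever Theorem 2 applies with $t\neq0$, a sweep over $\lambda$ selects from a finite list of rules $\bar t>0$. For the surrogates of Sec. 2.1 we can compute the list and locate the transition.

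**Corollary 1.** *Fix $\lambda>0$ and train with weight decay $\alpha_N\to0$. For the log-sigmoid difference, assume $w<1$ in the opposed cells.*

*(1) If $\alpha_NN^{1/L}\to\infty$, both log-sigmoid surrogates satisfy $\mathrm{Reg}_c(f_N)\to0$.*

*(2) If $\alpha_NN^{1/L}\to0$, all three surrogates satisfy $\mathrm{Reg}_t(f_N)\to0$. Here $t_z=2y-1$ in cells that are not opposed. In opposed cells, $t_z/(2y-1)$ is:*

| Surrogate | $w<1$ | $w=1$ | $w>1$ |
|---|---|---|---|
| Log-sigmoid difference | $1$ | | |
| Log-sigmoid sum | $0$ | $0$ | $0$ |
| Sigmoid | $1$ | $1/2$ | $0$ |

In case (2), the log-sigmoid difference converges to the unconstrained Bayes rule, absent ties. So does the sigmoid for small $\lambda$.

The log-sigmoid sum fails more severely. Suppose the signal determines the group and $0<P(Y=1\mid U)<1$. For DP we then have $\bar t<0$ throughout group $a$ and $\bar t>0$ throughout group $b$. **For every $\lambda>0$, the limiting classifier rejects all of group $a$ and accepts all of group $b$, so $\Delta\to-1$.** For EO, it accepts all of group $b$. Both failures occur although the objective is bounded below.

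### 3.3 Related Work: Benign Overfitting

The closest result is due to Shamir [13]. In a signal-plus-nuisance model, he shows that maximum-margin *linear* predictors asymptotically minimize a squared hinge risk. Theorem 2 establishes such a principle for deep networks. The split into a simple part and a memorizing part is familiar from regression [14], as is the role of proximal maps in high-dimensional estimation [15]. Benign overfitting theorems for networks cover, for example, two-layer models on mixture data [16], constant targets [17], and kernel limits with modified activations [18].

The obstacle for general signals and depths is that memorization requires a product of layer norms of order $\sqrt N$. At that scale, norm-based generalization bounds [19, 20] do not tend to zero. The network might therefore fit label noise through the signal coordinates, which would damage its test predictions. Lemma 1 rules this out with a uniform law of large numbers at exactly that scale.

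## 4 Dilated Fairness Relaxations

### 4.1 Dilated Log-Sigmoids with Optimality Guarantees

Theorem 2 calls for target $c_z$, which suggests dividing the score by $c_z$. Theorem 1 at $\gamma=0$ calls for a slope at zero proportional to $-c_z$, which then determines the weight. We obtain the *dilated log-sigmoid*
$$\ell_z(r)=c_z^2\,\varphi(r/c_z),\qquad \ell_z\equiv0\ \text{ if }c_z=0. \tag{8}$$
For every $\lambda$, this loss is convex and nonnegative, with second derivative at most $1/4$. It supports minibatch training and equals cross-entropy at $\lambda=0$.

Substituting $e=c_ze'$ in (7) gives its key property:
$$\ell_z^\gamma(r)=c_z^2\,\varphi^\gamma(r/c_z). \tag{9}$$
Memorization changes the profile $\varphi$, but preserves the relative influence of the cells.

**Theorem 4** (Optimality at every level of memorization). *Assume (4). For every law of $(U,Z)$, every depth $L\ge2$, every vector $c$, and every sequence trained with the losses (8),*
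$$\mathrm{Reg}_c(f_N)\to0.$$
*If moreover $(2y-1)c_z>0$ in all cells and $\alpha_N\le N^{-2}$, then with probability tending to one, $f_N$ classifies every training example correctly.*

By Sec. 2, the trained networks approach the Bayes frontier. With the appropriate $\lambda$ and no ties, their test error and disparity converge to those of the optimal fair classifier.

At $\lambda=0$, Theorem 4 says that deep ReLU networks trained with cross-entropy can fit all their noisy labels and still attain the Bayes error, for every signal distribution. We are not aware of an earlier proof of this unconstrained case.

**Related Work: Group-Dependent Margins.** Rescaling scores by class or group is an existing idea. Scott [21] studies the calibration of uneven-margin losses. Kini et al. [22] show that multiplicative adjustments change the margins of linear interpolators, and analyze Gaussian mixtures. Lu et al. [23] use group temperatures for overparameterized models, while Wang et al. [24] restore the effect of weights through polynomial tails. Loss (8) belongs to the family of [22], with labels flipped as in Agarwal et al. [25] when $c_z$ opposes the label. Our contribution is the particular coupling of weight and temperature, together with its optimality and necessity.

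### 4.2 Necessity of Dilation

**Theorem 5** (Uniqueness of the scaling). *Let $c$ have entries of both signs, let $\pi$ be a positive probability vector on the cells, and let the losses be regular. Suppose $\mathrm{Reg}_c(f_N)\to0$ for every trained sequence and every signal distribution with $Z\sim\pi$. Then there are an interval $J\subset(0,\infty)$ with left endpoint $0$ and a function $\phi$ with $\inf_J\phi=0$ such that*
$$\ell_z(c_z\kappa)=c_z^2\,\phi(\kappa)\qquad\text{for all cells }z\text{ and all }\kappa\in J.$$

The losses must therefore be dilations of one profile over the whole range where they descend from $\ell_z(0)$ to their infimum. The theorem does not single out the logistic profile, and says nothing about scores outside that range.

## 5 Analysis of Results

**Training Disparity Is Uninformative.** In the second part of Theorem 4, the training predictions equal the labels for a whole interval of $\lambda$. Training disparity is constant on this interval even as test disparity moves along the frontier. The multiplier should therefore be selected on held-out data.

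**Regularization Matters.** Corollary 1 supports the log-sigmoid surrogates of [1] when regularization prevents memorization. Their failure concerns weakly regularized networks trained to convergence. It does not conflict with good results from short training runs.

**Limitations.** Our theorems concern global minimizers of fully connected networks, and we do not prove that gradient descent finds them. They are asymptotic, give no rates, and are not accompanied by experiments. The nuisance must be independent of the signal and cell, with dimension much larger than $N$. Some condition of this kind is needed, since interpolating ReLU networks can be inconsistent in low dimension [17].

## 6 Discussion

A fairness surrogate can be bounded below, have the right population minimizer, and still produce a maximally unfair network. For models that memorize, the relevant objects are the slopes at zero of its Moreau envelopes and the rates of its tails. Keeping the envelope slopes aligned with the fairness Lagrangian forces the scaling $c^2\phi(r/c)$. With the logistic profile, one smooth convex loss is asymptotically optimal from the classical regime through exact interpolation.

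# Supplement

## A Networks at the Memorization Scale

Write $P_N$ for the average over the pairs $(u_i,z_i)$, $P$ for the population mean, and $[r]_B$ for $r$ clipped to $[-B,B]$.

Let $C(\theta)=\prod_l\|W_l\|_F$. The AM-GM inequality gives $\|\theta\|^2\ge L\,C(\theta)^{2/L}$. Rescaling the layers attains equality without changing the function, and we call the result *balanced*. Hence a trained $\theta_N$ satisfies
$$\nu C(\theta)\le\rho_N\sqrt N,$$
and it minimizes $\mathcal L_N$ among all networks that do so. We say that these networks are *within budget*.

A *fixed network* is a depth-$L$ network that reads only $u$ and does not depend on $N$. It fits in our architecture for all large $N$. Fixed networks approximate every continuous function of $u$ uniformly. For $L=2$ this is the universal approximation theorem, with the constant coordinate supplying biases. The identity $r=\mathrm{ReLU}(r)-\mathrm{ReLU}(-r)$ extends it to larger $L$.

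We use three standard facts. Here $\varepsilon_i$ are independent uniform signs.

**(F1)** For uniformly bounded classes, the $P$-Donsker property is preserved by subsets, symmetric convex hulls, and composition with a fixed Lipschitz function [26, Thms. 2.10.1, 2.10.3, 2.10.6].

**(F2)** A uniformly bounded $P$-Donsker class $\mathcal G$ is totally bounded in $L_2(P)$ and satisfies $\lim_{\delta\downarrow0}\limsup_N\omega_N(\delta)=0$ [26, Cor. 2.3.12, Lemma 2.3.6], where
$$\omega_N(\delta)=\mathbb E\sup_{g,g'\in\mathcal G,\ \|g-g'\|_{L_2(P)}<\delta}\Big|\frac1{\sqrt N}\sum_i\varepsilon_i(g-g')(u_i)\Big|.$$

**(F3)** If each $\chi_i$ is $A$-Lipschitz with $\chi_i(0)=0$, and $T\subset\mathbb R^N$ is bounded, then $\mathbb E\sup_{r\in T}|\sum_i\varepsilon_i\chi_i(r_i)|\le2A\,\mathbb E\sup_{r\in T}|\sum_i\varepsilon_ir_i|$ [27, Thm. 4.12].

**Lemma 1** (Uniform law at scale $\sqrt N$). *Let $\mathcal G$ consist of the functions $u\mapsto f_\theta(u,0)$, over depth-$L$ networks of all widths with $C(\theta)\le1$. For all $K,B>0$ and continuous functions $\psi_z$,*
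$$\sup_{g\in\mathcal G}\Big|(P_N-P)\,\psi_z\big([K\sqrt N g(u)]_B\big)\Big|\to0\quad\text{in probability.}$$

**Proof.** Let $\mathcal G_1=\{u\mapsto w^Tu:\|w\|\le1\}$, which is Donsker by the multivariate central limit theorem. Let $\mathcal G_{l+1}$ be the symmetric convex hull of $\mathrm{ReLU}\circ\mathcal G_l$. By (F1), every $\mathcal G_l$ is Donsker. These classes are uniformly bounded and separable in the supremum norm, so the suprema below are measurable.

As in [19], a depth-$l$ network has the form $\sum_ja_j\mathrm{ReLU}(f_j)$, where $f_j$ is the depth-$(l-1)$ network ending in row $j$ of $W_{l-1}$. Cauchy-Schwarz gives $\sum_j|a_j|C(f_j)\le C(\theta)$. By homogeneity and induction, $\mathcal G\subset\mathcal G_L$. So $\mathcal G$ is Donsker.

By uniform approximation on $[-B,B]$, we may assume that $\Psi_z(r)=\psi_z([r]_B)$ is $A$-Lipschitz and bounded in absolute value by $M$. Fix $\delta>0$. Cover $\mathcal G$ by open $L_2(P)$ balls of radius $\delta$ centered at $g_1,\dots,g_n\in\mathcal G$. Let $S_j$ be the supremum in the lemma restricted to ball $j$.

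The center $g_j$ contributes at most $M/\sqrt N$ in expectation. To the increments from the center, apply symmetrization and then (F3) with
$$\chi_i(r)=\Psi_{z_i}\big(K\sqrt N(g_j(u_i)+r)\big)-\Psi_{z_i}\big(K\sqrt Ng_j(u_i)\big).$$
These maps are $AK\sqrt N$-Lipschitz, so
$$\mathbb ES_j\le M/\sqrt N+4AK\omega_N(\delta).$$
Replacing one example changes $S_j$ by at most $2M/N$. The Efron-Stein inequality therefore gives $\mathrm{Var}\,S_j\le2M^2/N$. Hence
$$\mathbb E\max_jS_j\le4AK\omega_N(\delta)+(1+\sqrt2\,n)M/\sqrt N.$$
Let $N\to\infty$ and then $\delta\downarrow0$, using (F2). $\square$

**Typical samples.** Call a realization of the samples along a subsequence *typical* if three conditions hold:

- $P_N\to P$ weakly;
- the Gram matrices in (4) converge;
- the limit in Lemma 1 holds for all integers $K,B\ge1$ and all continuous $\psi_z$.

It suffices to check the last condition for a countable dense set of $\psi_z$ on each $[-B,B]$. So every subsequence has a further subsequence along which the samples are almost surely typical. Any convergence in probability assumed in a theorem can be made almost sure at the same time.

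It is therefore enough to prove our convergence claims deterministically for typical samples, which we assume from now on. We may also pass to further subsequences, since they remain typical. Expectations below are over a fresh test example.

**Lemma 2** (Cost of memorization). *(a) For any networks $f_N=f_{\theta_N}$, let $g_N(u)=f_N(u,0)$. Then*
$$\frac1N\sum_i\big(f_N(x_i)-g_N(u_i)\big)^2\le(1+o(1))\frac{\nu^2C(\theta_N)^2}N.$$
*If $C(\theta_N)=O(\sqrt N)$, then also $\mathbb E(f_N(X)-g_N(U))^2\to0$.*

*(b) Let $g$ be a fixed network. Let $e_i=e_{N,i}$ be uniformly bounded numbers with $\limsup N^{-1}\sum_ie_i^2\le\tau^2$. For large $N$ there are networks $\theta'_N$ with*
$$f_{\theta'_N}(x_i)=g(u_i)+e_i\ \text{ for all }i,\qquad\limsup\ \nu C(\theta'_N)/\sqrt N\le\tau.$$

**Proof.** Let $\Xi$ be the matrix with rows $\xi_i^T$.

(a) Let $W$ be the block of $W_1$ acting on $\xi$. Since ReLU is 1-Lipschitz,
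$$|f_N(u,\xi)-g_N(u)|\le\|W\xi\|\prod_{l\ge2}\|W_l\|_F.$$
We have $\sum_i\|W\xi_i\|^2\le\|W\|_F^2\|\Xi\Xi^T\|_{\rm op}$ and $\mathbb E\|W\xi\|^2\le\|W\|_F^2\|\mathbb E\xi\xi^T\|_{\rm op}$. Both claims follow from (4).

(b) Put $\beta=\Xi^T(\Xi\Xi^T)^{-1}e$. Then $\beta^T\xi_i=e_i$ and $\|\beta\|^2\le(1+o(1))\|e\|^2/\nu^2$. Fix a constant $M\ge\sup|e_i|$.

A chain with one unit per layer computes $\mathrm{ReLU}(M+\beta^T\xi)$, which equals $M+e_i$ at $x_i$. Its norm product is $C_1=(M^2+\|\beta\|^2)^{1/2}$. A fixed network, with constant norm product $C_2$, computes $g-M$.

Balance both networks and place them in parallel. Their outputs add, as do their squared parameter norms. Therefore $C(\theta_N')^{2/L}\le C_1^{2/L}+C_2^{2/L}$. Dividing by $N^{1/L}$ makes the second term vanish and proves the claim. $\square$

The next lemma converts training risk of the signal part into test regret of the whole network. Its calibration step is the standard one [28].

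**Lemma 3** (Transfer to test decisions). *Let $\psi_z\ge0$ be convex with $H$-Lipschitz derivatives. Put $t_z=-\psi_z'(0)$ and $\psi^*=\inf_g\mathbb E\psi_Z(g(U))$, over continuous $g$. If $C(\theta_N)=O(\sqrt N)$ and $g_N=f_N(\cdot,0)$, then for every integer $B\ge1$,*
$$\limsup\mathrm{Reg}_t(f_N)^2\le2H\Big(\limsup P_N\psi_z([g_N(u)]_B)-\psi^*\Big).$$

**Proof.** For some integer $K$ we have $g_N\in K\sqrt N\,\mathcal G$. Typicality and Lemma 2(a) give
$$P_N\psi_z([g_N(u)]_B)=\mathbb E\psi_Z([f_N(X)]_B)+o(1). \tag{10}$$
Let $f=[f_N]_B$, which makes the same decisions as $f_N$. Since $\xi$ is independent of $(U,Z)$, the function $\bar t$ depends only on $u$. The conditional risk $F_u(r)=\mathbb E[\psi_Z(r)\mid U=u]$ has $F_u'(0)=-\bar t(u)$.

Let $E$ be the set where $f$ disagrees with the rule $\bar t>0$. On $E$ we have $\bar tf\le0$, so convexity and smoothness give
$$F_u(f)\ge F_u(0)\ge F_u(\bar t/H)+\bar t^{\,2}/(2H).$$
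Let $\tilde f$ equal $\bar t/H$ on $E$ and $f$ elsewhere. By Jensen's inequality,
$$\mathbb E\psi_Z(f)-\mathbb E\psi_Z(\tilde f)\ge\frac{\mathbb E[\bar t^{\,2}1_E]}{2H}\ge\frac{\mathrm{Reg}_t(f_N)^2}{2H}.$$
For fixed $\xi$, the function $\tilde f(\cdot,\xi)$ is bounded and measurable. It is thus a limit in probability of uniformly bounded continuous functions. Hence $\mathbb E\psi_Z(\tilde f)\ge\psi^*$, and (10) completes the proof. $\square$

## B Limits of Trained Networks

We begin with two observations. Given $\eta>0$, choose $r_z$ with $\ell_z(r_z)\le\eta$. Taking $g=0$ and $e=r_Z$ in (6) shows that $V(v)\to0$ as $v\to\infty$.

Taking $g=0$ and $e_i=r_{z_i}$ in Lemma 2(b) gives networks with loss at most $\eta$ and $C=O(\sqrt N)$. After balancing, they have $\|\theta\|^2=O(N^{1/L})$. Comparing with these networks yields
$$\rho_N\to\infty\ \text{ or }\ \alpha_NN^{1/L}\to0\quad\Longrightarrow\quad\mathcal L_N(\theta_N)\to0. \tag{11}$$

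**Proof of Theorem 1.** Let $A$ be a common Lipschitz constant of the losses. The function $V$ is nonnegative, convex and nonincreasing. It also satisfies $V(0)-V(v)\le A\sqrt v$, so it is continuous on $[0,\infty)$. Thus $V(v)+v/(2\gamma)$ has a minimizer for every $\gamma>0$.

If $\rho>0$ and $V(\rho^2)>0$, every subgradient of $V$ at $\rho^2$ is negative, because $V$ tends to zero. Writing one as $-1/(2\gamma)$ gives an admissible $\gamma$. If $\rho=0$, we can take $\gamma=0$. This proves the last sentence of the theorem.

We next show that $\rho_N\to\rho<\infty$ always implies
$$\limsup\mathcal L_N(\theta_N)\le V(\rho^2). \tag{12}$$
If $\rho=0$, compare with any fixed network $g$. Its penalty vanishes, or it is eventually feasible, so $\limsup\mathcal L_N(\theta_N)\le\mathbb E\ell_Z(g(U))$. The infimum over $g$ is $V(0)$.

If $\rho>0$, take $v<\rho^2$, a fixed network $g$, and a continuous $e$ with $\mathbb Ee^2\le v$. Lemma 2(b), with $e_i=e(u_i,z_i)$, gives networks that are eventually within budget. Their losses converge to $\mathbb E\ell_Z(g+e)$. Taking the infimum and letting $v\uparrow\rho^2$ proves (12).

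Now set $\psi_z=\ell_z^\gamma$. These functions are convex, have Lipschitz derivatives, and have infimum zero. Put $e_i=f_N(x_i)-g_N(u_i)$. Lemma 2(a) gives $\limsup N^{-1}\sum_ie_i^2\le\rho^2$.

If $\gamma>0$, then $\psi_{z_i}(g_N(u_i))\le\ell_{z_i}(f_N(x_i))+e_i^2/(2\gamma)$. Therefore
$$\limsup P_N\psi_z(g_N)\le V(\rho^2)+\frac{\rho^2}{2\gamma}=\inf_{g,e}\mathbb E\Big[\ell_Z(g+e)+\frac{e^2}{2\gamma}\Big]=\psi^*.$$
The first equality is the choice of $\gamma$. The second holds because the minimizer in (7) is continuous in $r$. If $\gamma=\rho=0$, the bound $\limsup P_N\psi_z(g_N)\le\psi^*$ follows instead from (12) and $\ell_{z_i}(g_N(u_i))\le\ell_{z_i}(f_N(x_i))+A|e_i|$.

Finally, let $\eta_B=\max_z\min_{[-B,B]}\psi_z$, which tends to zero as $B\to\infty$. The point $[r]_B$ lies between $r$ and a minimizer of $\psi_z$ on $[-B,B]$. Convexity therefore gives $\psi_z([r]_B)\le\psi_z(r)+\eta_B$. Lemma 3 yields $\limsup\mathrm{Reg}_{t(\gamma)}(f_N)^2\le2H\eta_B$. Let $B\to\infty$. $\square$

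**Proof of Theorem 2.** The last sentence is (11). For the main claim we may assume $t\ne0$, and that $\rho_N$ is either bounded or tends to infinity. Define
$$I_z=\begin{cases}\{r:r/t_z\ge1\}&\text{if }t_z\ne0,\\ \{0\}&\text{if }\ell_z\text{ is pinned},\\ \mathbb R&\text{if }\ell_z\equiv0,\end{cases}\qquad\psi_z(r)=\mathrm{dist}(r,I_z)^2.$$
Each $\psi_z$ is convex with 2-Lipschitz derivative, and $-\psi_z'(0)=2t_z$. Define $\psi^*$ as in Lemma 3, and fix $\tau>\sqrt{\psi^*}$. Let
$$\mu(T)=\min_{z:\,t_z\ne0}\ \inf_{r\le T}\ell_z(t_zr).$$
By the definition of a target, $\mu(T)>0$ and $\mu(T)\ge e^{-T-o(T)}$ as $T\to\infty$.

*Step 1: choosing a scale.* We find $T_N\to\infty$ such that
$$\limsup\rho_N/T_N\le\tau,\qquad\mathcal L_N(\theta_N)/\mu(T_N)\to0. \tag{13}$$
If $\rho_N$ is bounded, any sufficiently slowly growing $T_N$ works.

If $\rho_N\to\infty$, set $T_N=\rho_N/\tau$. Choose $0<\tau'<\tau$ and a fixed network $g$ with $\mathbb E\psi_Z(g(U))<\tau'^2$. Put $T_N'=\rho_N/\tau'$.

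Define $e_i$ so that $g(u_i)+e_i$ is the projection of $g(u_i)$ onto $I_{z_i}$. In pinned cells, instead make it equal to $r_{z_i}/T_N'$, where $\ell_z(r_z)=0$. The $e_i$ are uniformly bounded, and their mean square tends to $\mathbb E\psi_Z(g(U))$.

Apply Lemma 2(b) and multiply the last layer by $T_N'$. The resulting network is eventually within budget. It has zero loss in cells with $t_z=0$, and loss at most $e^{-T_N'+o(T_N')}$ on all other examples. Hence
$$\frac{\mathcal L_N(\theta_N)}{\mu(T_N)}\le\exp\Big(-\rho_N\Big(\frac1{\tau'}-\frac1\tau\Big)+o(\rho_N)\Big)\to0.$$

*Step 2: most rescaled outputs approach their intervals.* Let $\delta_i=\mathrm{dist}(f_N(x_i)/T_N,I_{z_i})$. An example with $t_{z_i}\ne0$ and $\delta_i>0$ has loss at least $\mu(T_N)$. By (13), there are $o(N)$ such examples.

For fixed $\eta>0$ and large $N$, a pinned example with $\delta_i>\eta$ has loss above a positive constant. So there are also $o(N)$ of these. In cells with $\ell_z\equiv0$, we have $\delta_i=0$. Thus, for a fixed integer $B\ge\max_z|t_z|$,
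$$\frac1N\sum_i\min(\delta_i,2B)^2\to0.$$

*Step 3: transfer.* The network $f_N/T_N$ has norm product $O(\sqrt N)$. Let $\tilde g_N=f_N(\cdot,0)/T_N$ and $\tilde e_i=f_N(x_i)/T_N-\tilde g_N(u_i)$. By (13) and Lemma 2(a), $\limsup N^{-1}\sum_i\tilde e_i^2\le\tau^2$.

Clipping is 1-Lipschitz and maps each $I_z$ into itself, so
$$\mathrm{dist}([\tilde g_N(u_i)]_B,I_{z_i})\le|\tilde e_i|+\min(\delta_i,2B).$$
Minkowski's inequality gives $\limsup P_N\psi_z([\tilde g_N]_B)\le\tau^2$. Apply Lemma 3 with $H=2$, and use $\mathrm{Reg}_{2t}=2\,\mathrm{Reg}_t$. This yields $\limsup\mathrm{Reg}_t(f_N)^2\le\tau^2-\psi^*$. Let $\tau\downarrow\sqrt{\psi^*}$. $\square$

## C Conditions for Surrogate Collapse and Optimality

**Proof of Theorem 3.** Suppose $\lambda_1<\lambda_2$ have positive targets $t_1,t_2$. Both losses approach their infima as $r\to+\infty$. For $\lambda_1<\lambda<\lambda_2$, the shifted loss at $\lambda$ is therefore a strict convex combination of the two shifted losses. The slower tail dominates, so its target is $\max(t_1,t_2)$.

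It follows that the multipliers with positive target form an interval, and the target is constant on its interior. Counting the endpoints, there are at most three positive values. Likewise there are at most three negative values. The only remaining value is zero. $\square$

**Proof of Corollary 1.** (1) Comparison with $\theta=0$ gives $\alpha_N\|\theta_N\|^2=O(1)$. Thus $\|\theta_N\|^2=o(N^{1/L})$ and $\rho_N\to0$. Both surrogates are regular and satisfy $-\ell_z'(0)=c_z/2$. Apply Theorem 1 with $\gamma=0$.

(2) We compute targets and apply Theorem 2. The losses $(1\pm w)\varphi(m)$ and $\varphi(m)+w\sigma(-m)$ are decreasing in $m$ and asymptotic to positive multiples of $e^{-m}$. They have target $2y-1$. The loss $\varphi(m)+w\varphi(-m)$ diverges in both directions, so it is pinned.

In an opposed cell, the sigmoid loss is $-\log q+wq$, with $q=\sigma(m)$. For $w\le1$ it decreases to $w$. Its excess over $w$ is asymptotic to $(1-w)e^{-m}$ if $w<1$, and to $e^{-2m}/2$ if $w=1$. For $w>1$ it attains its minimum $1+\log w<w$ at $q=1/w$, so it is pinned. $\square$

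**Proof of Theorem 4.** The losses (8) are regular and have targets $c_z$. Pass to a subsequence on which $\mathcal L_N(\theta_N)$ converges and $\rho_N\to\rho\in[0,\infty]$. If the loss tends to zero, Theorem 2 gives $\mathrm{Reg}_c(f_N)\to0$.

Otherwise, $\rho<\infty$ by (11), and $V(\rho^2)>0$ by (12). Theorem 1 then applies for some $\gamma\ge0$. By (9),
$$t_z(\gamma)=-(\varphi^\gamma)'(0)\,c_z.$$
The factor $-(\varphi^\gamma)'(0)$ is positive, since it equals $-\varphi'$ evaluated at the proximal point of $0$. Hence again $\mathrm{Reg}_c(f_N)\to0$.

For the second claim, apply Lemma 2(b) with $g=0$ and $e_i=c_{z_i}$. Multiply the output by $2\log N$ and balance the network. Its penalized objective is
$$O(N^{-2})+O\big(\alpha_N(N\log^2N)^{1/L}\big)=o(1/N).$$
A single misclassified example would contribute at least $(\min_zc_z^2)(\log2)/N$ to the objective. So for large $N$ the minimizer has none. $\square$

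**Proof of Theorem 5.** For any positive probability vector $q$ on the cells, there is a two-point signal distribution with $Z\sim\pi$ and $Z\mid\{U=u_1\}\sim q$. To construct it, give $u_1$ sufficiently small mass and assign the remainder of $\pi$ to $u_2$. Call this distribution $P_q$.

Some $\ell_z'(0)$ is nonzero. Otherwise $\theta_N=0$ would be a trained sequence. It rejects everyone, and so has constant positive regret under any $P_q$ with $q^Tc>0$.

Fix $\gamma>0$. Let $r_z(\gamma)$ minimize $\ell_z(r)+r^2/(2\gamma)$, and write $t=t(\gamma)$. The optimality condition and the derivative formula for Moreau envelopes give
$$t_z=r_z(\gamma)/\gamma=-\ell_z'(r_z(\gamma)). \tag{14}$$
In particular, $t\ne0$.

We claim that $t$ is a positive multiple of $c$. Suppose not. Since $c$ has entries of both signs, there is a positive vector $q_0$ with $q_0^Tc=0$. If $q_0^Tt\ne0$, add to $q_0$ a small multiple of $c$ with sign opposite to $q_0^Tt$. If $q_0^Tt=0$, add a small positive multiple of $c/\|c\|-t/\|t\|$. After normalizing, either choice gives a positive probability vector $q$ with
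$$(q^Tc)(q^Tt)<0.$$

Under $P_q$, choose $\rho$ corresponding to $\gamma$, and norm bounds $R_N\to\infty$ with $\rho_N\to\rho$. Theorem 1 gives $\mathrm{Reg}_t(f_N)\to0$, while the hypothesis gives $\mathrm{Reg}_c(f_N)\to0$. These require opposite decisions at $u_1$, a contradiction.

Thus $r_z(\gamma)=\kappa(\gamma)c_z$ for some $\kappa(\gamma)>0$. The proximal point is continuous in $\gamma$ and tends to zero as $\gamma\downarrow0$. So the range $J$ of $\kappa$ is an interval with left endpoint $0$.

If $c_z=0$, then (14) gives $\ell_z'(0)=0$. Hence $\ell_z(0)=0$, as required. If $c_z\ne0$, define $\phi_z(\kappa)=\ell_z(c_z\kappa)/c_z^2$. By (14),
$$\phi_z'(\kappa(\gamma))=-\kappa(\gamma)/\gamma,$$
which does not depend on $z$. The functions $\phi_z$ therefore differ by constants on $J$.

Finally, $0\le\ell_z(r_z(\gamma))\le\ell_z^\gamma(0)\to0$ as $\gamma\to\infty$. So those constants vanish, and the common function $\phi$ has infimum zero on $J$. $\square$
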